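# Joint Low-Rank Factorizations with Arbitrary Sharing Patterns: Exact Generic Identifiability and an Algebraic Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider $N$ complex matrices $\mathbf X^{(n)}=\mathbf M^{(n)}\mathbf C^{(n)T}$ with $IJ$ rows, where $I,J\ge3$, each $\mathbf C^{(n)}$ has full column rank, and each $\mathbf M^{(n)}$ has fewer than $IJ$ columns. The columns are drawn from a pool of generic components. Each component is either unstructured or a vectorized rank-one $I\times J$ matrix, and may occur in any subset of the $N$ matrices. We ask which rank-one components are determined by the data. We prove that such a component is unique if and only if the ranges of the matrices containing it intersect in dimension at most $(I-1)(J-1)$. This dimension can be read off from the sharing pattern. The proof extends the trisecant lemma from one secant space to intersections of overlapping secant spaces. We also show that, for fixed $\varepsilon>0$ and large $I$ and $J$, an eigenvalue algorithm recovers the component from this intersection whenever its dimension is at most $(1-\varepsilon)IJ$. The algorithm uses polynomially many exact linear algebra operations, whatever the pattern.**

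***Index Terms*—Coupled decompositions, canonical polyadic decomposition (CPD), partially shared components, generic identifiability, trisecant lemma, higher-order MDS codes.**

## I. Introduction

Data sets that are analyzed together usually have only some of their components in common. Sørensen and Sidiropoulos [1] modeled this by two matrices with shared rank-one components and unshared unstructured ones. They showed that the shared components can be unique even when they do not span the intersection of the two ranges. Sufficient conditions for several matrices appear in [2], [3], and for related coupled tensor models in [4], [5]. With three or more data sets, a component need not be either common to all or private to one: it can belong to any subset [6]. This raises the question studied here. *Given which components occur in which data sets, exactly which of them can be identified?*

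For one data set the answer follows from the trisecant lemma [7]. The linearization method of De Lathauwer [8] provably finds generic rank-one matrices planted in a generic subspace of dimension up to $\frac14(I-1)(J-1)$ [9], a bound later raised to $\frac12(I-1)(J-2)$ [10]. Higher-degree versions certify that a generic subspace of dimension $(1-\varepsilon)IJ$ contains no rank-one matrix [11].

These results do not apply to an intersection of ranges, which can be far from generic. For instance, if $N$ is fixed, $I=J$ and all components have rank one, then the ranges depend on $O(I^3)$ parameters. The subspaces of dimension $I^2/2$ through $I^2/4$ given components depend on about $I^4/8$. The *dimension* of the intersection is known from coding theory [12], [13]. To our knowledge, the rank-one matrices in it have not been determined.

Section II introduces the model. Section III gives a necessary and sufficient condition for generic uniqueness (Theorem 3) and an algorithm (Theorem 4). Both concern noiseless data with full column rank mixing matrices, and both hold for every sharing pattern. We begin by recalling the geometric facts that will be used.

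### A. The trisecant lemma

Let $V=\mathbb C^D$. Let $\Sigma\subseteq\mathbb P(V)$ be an irreducible variety of dimension $\delta$ that is nondegenerate, i.e., contained in no hyperplane. We identify nonzero vectors with projective points. "Generic" means outside a proper closed subset of the parameter space. The main example is the Segre variety of vectors $\mathbf a\otimes\mathbf b$ with $\mathbf a\in\mathbb C^I$ and $\mathbf b\in\mathbb C^J$, for which

$$D=IJ,\qquad \delta=I+J-2,\qquad \deg\Sigma=\binom{I+J-2}{I-1}.\tag{1}$$

A generic subspace of codimension greater than $\delta$ misses $\Sigma$, and one of codimension $\delta$ meets it in $\deg\Sigma$ distinct points [14].

*Theorem 1 ([7, Prop. 2.6]):* The span of at most $D-\delta-1$ generic points of $\Sigma$ contains no other point of $\Sigma$.

The theorem remains true if some of the points are generic in $V$ instead. Indeed, modulo the points on $\Sigma$, these span a generic subspace of codimension greater than $\delta$, which misses the image of $\Sigma$.

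We also use the following fact.

**(P)** If $\Sigma\ne\mathbb P(V)$, then projecting from a generic point of $\Sigma$ or of $\mathbb P(V)$, and taking the closure, gives an irreducible nondegenerate variety of dimension $\delta$.

The dimension could drop only if the center were a vertex of $\Sigma$. The vertices form a linear space contained in $\Sigma$, and $\Sigma$ is not linear.

## II. Joint low-rank factorizations with arbitrary sharing patterns

Let $\mathbf m_1,\dots,\mathbf m_R\in V$ be the components. A *sharing pattern* is a family of sets $S_1,\dots,S_N$ with union $\{1,\dots,R\}$ and $|S_n|<D$. We observe the $N$ *views*

$$\mathbf X^{(n)}=\mathbf M^{(n)}\mathbf C^{(n)T},\qquad \mathbf M^{(n)}=[\mathbf m_r]_{r\in S_n},\tag{2}$$

where every $\mathbf C^{(n)}$ has full column rank. The components indexed by a set $\Omega$ are *structured*, meaning that they lie on $\Sigma$. The others are unconstrained. The model of [1] is the Segre case with $N=2$ and $\Omega=S_1\cap S_2$. If all components are structured, the Segre case is a family of coupled CPDs.

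For a component $r$ and a nonempty set $T\subseteq[N]=\{1,\dots,N\}$, put

$$T_r=\{n:r\in S_n\},\quad S_T=\bigcap_{n\in T}S_n,\quad U_n=\operatorname{range}(\mathbf X^{(n)}),\quad L_T=\bigcap_{n\in T}U_n .$$

Any $D$ or fewer generic components are linearly independent. Hence, generically,

$$\dim U_n=|S_n|,\qquad \mathbf m_r\in U_n\iff r\in S_n.\tag{3}$$

We call a structured component $\mathbf m_r$ *unique* if every factorization (2) of the same data, with the same pattern and the same $\Omega$, has a structured component $\mathbf m'_{r'}$ proportional to $\mathbf m_r$ with $T_{r'}=T_r$.

The results will be expressed through

$$c(T)=\min_{T=P_1\sqcup\dots\sqcup P_q}\ \sum_{i=1}^q\bigl(D-|S_{P_i}|\bigr),\tag{4}$$

where the minimum is over all partitions of $T$. This number is computable in polynomial time [12, Thm. 1.21].

## III. Identifiability conditions and computation of partially shared components

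### A. Common subspace structure

Generically, $L_T$ has codimension $c(T)$. This is [12, Thm. 1.15] combined with the generalized GM-MDS theorem [13]. We need an additional property: whatever the pattern, $L_T$ degenerates to a fixed subspace depending only on $c(T)$. We obtain both facts by adapting Lovett's induction [15] to an arbitrary curve. It suffices to treat $T=[N]$.

*1) Flagged patterns:* Let $\boldsymbol\gamma(t)$ be an analytic curve germ at $t=0$ that lies in the cone over $\Sigma$ and spans $V$. A branch of an irreducible curve through $D$ independent points is an example. Choose a basis of $V$ in which the coordinates of $\boldsymbol\gamma$ vanish at $0$ to strictly increasing orders. Let $F_\mu$ be the span of the first $\mu$ basis vectors. Then

$$\lim_{t\to0}\bigl(F_\mu+\mathbb C\boldsymbol\gamma(t)\bigr)=F_{\mu+1},\qquad 0\le\mu<D.\tag{5}$$

A *flagged pattern* consists of pairs $(\mu_n,S_n)$ with $\mu_n+|S_n|\le D$. For generic small $t_r$, it defines

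$$U_n=F_{\mu_n}\oplus\operatorname{span}\{\boldsymbol\gamma(t_r):r\in S_n\},\qquad L=\bigcap_nU_n.$$

Put $\sigma(P)=\min_{n\in P}\mu_n+|S_P|$. The cost of a partition of $[N]$ is $\sum_i(D-\sigma(P_i))$. Let $c$ be the least cost, and call the partitions attaining it optimal. We use two operations.

*Merging* a block $P$ replaces its views by the single view $(\min_{n\in P}\mu_n,S_P)$. The new subspace has dimension $\sigma(P)$ and lies in every $U_n$ with $n\in P$. It follows that $\operatorname{codim}L\le c$. Merging a block of an optimal partition preserves $c$.

*Absorbing* an index $r$ deletes it from each $S_n$ containing it and adds one to the corresponding $\mu_n$. By (5), the new $U_n$ are the limits of the old ones as $t_r\to0$. Thus $\operatorname{codim}L$ cannot increase, and if it is unchanged, the new $L$ is a limit of old ones. Absorbing preserves each $\sigma(\{n\})$ and raises any other $\sigma(P)$ by at most one.

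*2) The codimension equals $c$:* Suppose that $\operatorname{codim}L<c$ for some flagged pattern. Choose one that minimizes first $N$, then $\sum_n(D-\sigma(\{n\}))$, and then the number of indices. Clearly $N\ge2$.

(a) *No optimal partition has a block with $1<|P|<N$.* For such a block, the one-block partition is optimal for the views in $P$. By minimality, their intersection has dimension $\sigma(P)$, so it equals the merged view. Merging then preserves both $L$ and $c$, giving a smaller counterexample.

(b) *The partition into singletons is optimal.* Otherwise, by (a), the one-block partition is the only optimal one. Some view then has $\sigma(\{n\})<D$. Add a new index to this view alone. The one-block cost is unchanged and other costs drop by at most one, so $c$ is preserved. Since $L$ can only grow, this is a smaller counterexample.

By (a) and (b),

$$D-\sigma(P)\ \ge\ \sum_{n\in P}\bigl(D-\sigma(\{n\})\bigr)\tag{6}$$

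for all $P$, with strict inequality when $1<|P|<N$.

(c) *The least $\mu_n$ is attained at least twice.* Suppose that only view $n$ attains it. If $U_n=V$, deleting this view gives a smaller counterexample. Otherwise increase $\mu_n$ to $\mu_n+1$. Every cost drops by one, so by minimality the new intersection $L^+\supseteq L$ has codimension $c-1$. Now $L^+$ contains $F_{\mu_n+1}$, whereas the original $U_n$ does not. Hence $\operatorname{codim}L\ge c$, a contradiction.

(d) Take two views attaining the least $\mu_n$. If one of them omits an index $r$, absorb $r$. This preserves $\sigma([N])$, so (6) still holds for every $P$, and $c$ is unchanged. If neither omits an index, the two views coincide, and deleting one preserves $L$ and does not decrease $c$. Both cases give a smaller counterexample.

Therefore $\operatorname{codim}L=c$ for every flagged pattern.

*3) The subspace $F_{D-c}$ is a limit of the subspaces $L$:* We use induction on the number of views plus the number of indices. If there are no indices, then $L=F_{\min\mu_n}$ and the claim holds.

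If an optimal partition has a block with $|P|>1$, merge it. The new intersection lies in $L$ and has the same codimension, so it equals $L$, and induction applies. Otherwise (6) is strict for all $|P|>1$. Absorbing any index then preserves $c$. The new intersections are therefore limits of the old ones, and induction applies again.

Taking all $\mu_n=0$ gives instances of model (2). The parameter space of that model is irreducible, and $\operatorname{codim}L_T\le c(T)$ whenever each view has independent components. On the open set where equality also holds, $L_T$ depends algebraically on the components. This proves the following lemma.

*Lemma 1:* For generic components in (2), $\operatorname{codim}L_T=c(T)$. Moreover, for any germ $\boldsymbol\gamma$ as above, every Zariski-open property of subspaces that holds for $F_{D-c(T)}$ holds generically for $L_T$.

In particular, $c(T')\le c(T)$ when $T'\subseteq T$.

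### B. Combining common subspace and rank-one structures

We now determine the structured vectors in $L_T$. The idea is to reduce to a situation in which the structure imposes no constraint on the ranges.

*1) When the structure is invisible:* Assume that $c(T_r)\le\delta$ for every $r$. Consider the map

$$\pi:(\mathbf m_1,\dots,\mathbf m_R)\mapsto(U_1,\dots,U_N).$$

We claim that the closure of its image is the same for every $\Omega$.

The claim implies that $L_{[N]}$ is a *generic* subspace of codimension $c([N])$, meaning that its values are dense in the Grassmannian. Indeed, for $\Omega=\emptyset$ the image is invariant under $GL(V)$, which acts transitively on the Grassmannian.

We prove the claim by induction on $D$. It is trivial if $\Sigma=\mathbb P(V)$, which covers $D=1$. The closures are irreducible, and all lie between those for $\Omega=\{1,\dots,R\}$ and $\Omega=\emptyset$. It suffices to show that these two have equal dimension.

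A perturbation $(\dot{\mathbf m}_r)$ leaves $U_n$ fixed to first order exactly when $\dot{\mathbf m}_r\in U_n$ for all $r\in S_n$. Hence

$$\ker d\pi=L_{T_1}\times\dots\times L_{T_R}.$$

Let $\Theta_r$ be the tangent space at $\mathbf m_r$ to the cone over $\Sigma$. By Lemma 1, the dimensions of the unstructured and fully structured images are, respectively,

$$\sum_r c(T_r)\qquad\text{and}\qquad\sum_r\dim\frac{\Theta_r+L_{T_r}}{L_{T_r}}.\tag{7}$$

They agree if $\Theta_r+L_{T_r}=V$ for all $r$ and generic structured components.

Fix $r$ and a generic $\mathbf m_r$, and pass to $V/\mathbb C\mathbf m_r$. By (P), the other components become generic points of a nondegenerate irreducible variety of dimension $\delta$. The pattern $(S_n\setminus\{r\})_{n\in T_r}$ has the same values (4) as before, and all of them are at most $c(T_r)\le\delta$.

By induction, $L_{T_r}/\mathbb C\mathbf m_r$ is a generic subspace of codimension at most $\delta$ as the other components vary. The subspace $\Theta_r/\mathbb C\mathbf m_r$ is fixed and has dimension $\delta$. The two therefore span the quotient, which proves the claim.

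*Lemma 2:* If $c(T_r)\le\delta$ for every $r$, then the closure of the set of tuples $(U_1,\dots,U_N)$ does not depend on $\Omega$, and $L_{[N]}$ is a generic subspace of codimension $c([N])$.

*2) Excluding spurious components:* Now let $c(T)>\delta$. Choose a minimal nonempty $T_0\subseteq T$ with $c(T_0)>\delta$, and put

$$E=\operatorname{span}\{\mathbf m_r:r\in S_{T_0}\}.$$

Since $E\subseteq L_{T_0}$, we have $\dim E\le D-\delta-1$. By Theorem 1, the only points of $\Sigma$ in $E$ are the structured components indexed by $S_{T_0}$. By repeated use of (P), the projection $\Sigma'$ of $\Sigma$ from $E$ has dimension $\delta$.

Consider the pattern $(S_n\setminus S_{T_0})_{n\in T_0}$ in $V/E$. Its values (4) are unchanged, and each of its components belongs to a *proper* subset of $T_0$. By minimality of $T_0$, Lemma 2 applies. Thus $L_{T_0}/E$ is a generic subspace of codimension greater than $\delta$, and it misses $\Sigma'$. Consequently,

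$$L_T\cap\Sigma\ \subseteq\ L_{T_0}\cap\Sigma\ =\ E\cap\Sigma .$$

By (3), a component lies in $L_T$ only if it belongs to $S_T$. This gives part (i) of the next theorem. Part (ii) is Lemma 2 applied to the views in $T$.

*Theorem 2:* Let $\Sigma$ be an irreducible nondegenerate complex projective variety of dimension $\delta$. Consider (2) with any sharing pattern, any $\Omega$ and generic components, and let $T\subseteq[N]$ be nonempty.

(i) If $c(T)>\delta$, then $L_T\cap\Sigma=\{\mathbf m_r:r\in S_T\cap\Omega\}$.

(ii) If $c(T)\le\delta$, then the closure of the set of tuples $(U_n)_{n\in T}$ is the same as for unstructured components, and $L_T$ is a generic subspace of codimension $c(T)$.

Thus a set of views either singles out all its shared structured components, or satisfies no polynomial equation that reveals the structure.

*3) The uniqueness condition:* Let $\Sigma$ be the Segre variety with $I,J\ge3$. Fix $r\in\Omega$ and put $T=T_r$.

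Suppose that $c(T)>\delta$. In any other factorization, the components indexed by $S_T\cap\Omega$ are linearly independent and lie in $L_T\cap\Sigma$. By Theorem 2(i) they exhaust this set. One of them, $\mathbf m'_{r'}$, is therefore proportional to $\mathbf m_r$. We have $T_{r'}\supseteq T$, and (3) forces equality. So $\mathbf m_r$ is unique.

Suppose that $c(T)\le\delta$. We look for $\mathbf x\in L_T\cap\Sigma$, not proportional to $\mathbf m_r$, such that

$$\mathbf x\notin\operatorname{span}\{\mathbf m_s:s\in S_n\setminus\{r\}\}\qquad\text{for all }n\in T.\tag{8}$$

Replacing $\mathbf m_r$ by such an $\mathbf x$ preserves every $U_n$. It therefore gives a factorization of the same data in which $\mathbf m_r$ does not occur.

If $c(T)<\delta$, then $L_T\cap\Sigma$ has positive dimension at $\mathbf m_r$. Condition (8) is open and holds at $\mathbf m_r$, so a nearby point will do.

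If $c(T)=\delta$, then by Theorem 2(ii) the number of points in $L_T\cap\Sigma$ is

$$\binom{I+J-2}{I-1}>(I-1)(J-1)+1=\dim L_T\ge|S_T| .$$

Choose one, $\mathbf x$, that is not a component indexed by $S_T$. For $n\in T$, delete $r$ from $S_n$. The new intersection is a proper subspace of $L_T$, since it omits $\mathbf m_r$. Its codimension exceeds $\delta$, so by Theorem 2(i) it omits $\mathbf x$. This is (8), and we have proved the main result.

*Theorem 3:* Let $I,J\ge3$. Consider (2) with full column rank $\mathbf C^{(n)}$, any sharing pattern with $|S_n|<IJ$, and generic complex components, of which those in $\Omega$ have the form $\mathbf a_r\otimes\mathbf b_r$. A rank-one component $\mathbf m_r$ is unique if and only if

$$\sum_{i=1}^q\bigl(IJ-|S_{P_i}|\bigr)\ge I+J-1\quad\text{for every partition }T_r=P_1\sqcup\dots\sqcup P_q.\tag{9}$$

Equivalently, $\dim L_{T_r}\le(I-1)(J-1)$.

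Condition (9) does not involve $\Omega$. Knowing that the other components have rank one never helps to identify $\mathbf m_r$.

For the two-view model of [1], with $R_1$ shared and $R_{2,1}+R_{2,2}$ unshared components, (9) reads

$$\min(IJ-R_1,\ 2IJ-2R_1-R_{2,1}-R_{2,2})\ge I+J-1.$$

Table I compares this with the bounds reported there.

| $I=J$ | 5 | 6 | 7 | 8 |
|---|---|---|---|---|
| [1, Thm. 2], sufficient | 25 | 36 | 49 | 64 |
| [1, Thm. 3], sufficient | 29 | 47 | 68 | 93 |
| (9), necessary and sufficient | 31 | 51 | 75 | 103 |

TABLE I. Largest admissible $R_1+R_{2,1}+R_{2,2}$ for $R_1=10$.

Partial sharing begins with three views. Let $I=J=5$, so that the threshold in (9) is 9, and let all components have rank one.

- Let 10 components be common to all views, and let each pair of views share 6 more. One, two and three views give $c=3$, $6$ and $9$. The 10 common components are unique, although no two views determine them. The other 18 are not unique.
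- Again let 10 components be common to all views. Let the first two views share 11 more and have one private component each, and let the third have 11 private components. The codimensions of the ranges add up to $3+3+4=10$. However, the partition $\{1,2\}\sqcup\{3\}$ costs only 8, so no component is unique.

### C. An eigenvalue approach for computing the shared components

We keep the assumptions of Theorem 3. We first describe an algorithm that succeeds under a Zariski-open condition on a subspace $L$. By Lemma 1, it is then enough to verify the condition on one osculating space $F_d$.

*1) The algorithm:* Let $\mathcal A$ and $\mathcal B$ be the spaces of linear forms in $\mathbf a$ and $\mathbf b$. A product of spaces denotes the span of the products. Thus $\mathcal A\mathcal B$ is the dual of $V$ and contains the annihilator $L^\perp$. Fix $k\ge2$, and suppose that for some $\ell\in\mathcal A\mathcal B$,

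$$(L^\perp+\mathbb C\ell)\,\mathcal A^{k-1}\mathcal B^{k-1}=\mathcal A^k\mathcal B^k.\tag{10}$$

This rank condition is open in $L$ and in $\ell$, so a random $\ell$ works if any does. It is inherited by subspaces of $L$.

Let $\mathcal K$ be the space of linear functionals on $\mathcal A^k\mathcal B^k$ that vanish on $L^\perp\mathcal A^{k-1}\mathcal B^{k-1}$. For two views and $k=2$, it is isomorphic to the kernel used in [1, Thm. 3]. We do not require its dimension to be minimal.

For $h\in\mathcal A\mathcal B$, let $\Phi_h$ send $z\in\mathcal K$ to the functional $g\mapsto z(hg)$ on $\mathcal A^{k-1}\mathcal B^{k-1}$. Condition (10) says that $\Phi_\ell$ is injective. With a left inverse $\Phi_\ell^\dagger$, form the operators

$$\mathbf W_{ij}=\Phi_\ell^\dagger\,\Phi_{a_ib_j}:\mathcal K\to\mathcal K.$$

If $\mathbf 0\ne\mathbf a\otimes\mathbf b\in L$, evaluation at $(\mathbf a,\mathbf b)$ is a nonzero $z\in\mathcal K$. It satisfies $\Phi_hz=h(\mathbf a,\mathbf b)z'$, where $z'$ is evaluation in the lower degree. Hence $\ell(\mathbf a,\mathbf b)\ne0$ and

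$$\mathbf W_{ij}z=\frac{a_ib_j}{\ell(\mathbf a,\mathbf b)}\,z\qquad\text{for all }i,j.\tag{11}$$

Every rank-one matrix in $L$ thus appears, up to scale, as a joint eigenvalue of the $\mathbf W_{ij}$.

To list the joint eigenvalues, process the operators one at a time and keep the nonzero intersections of eigenspaces. Their sum is direct, so there are never more than $\dim\mathcal K$ of them. Finally, retain the candidates that have rank one and lie in $L$. The cost is $(IJ)^{O(k)}$ arithmetic operations and eigenvalue decompositions (EVDs) of size $(IJ)^{O(k)}$. Eigenvalue methods of this kind are developed in [16], [17]. Our task is to prove (10) for $L_T$.

*2) A small curve:* Let $2\le k\le I$ and put

$$p=\lfloor I/k\rfloor,\qquad e=(k-1)(J-2)+1,\qquad d=pe.$$

Cut the Segre variety of vectors $\mathbf u\otimes\mathbf v\in\mathbb C^k\otimes\mathbb C^{J-1}$ by $k+J-4$ generic hyperplanes. The result is an irreducible curve spanning their intersection [14, Prop. 18.10], a vector space of dimension $e+1$. Parametrize it near a generic point by $(\mathbf u(y),\mathbf v(y))$.

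The Wronskian is nonzero at such a point. Hence substitution maps the bilinear forms *onto* $\mathbb C[y]/(y^e)$. The kernel $H$ has dimension $k+J-3$. It contains the cutting forms and one form that does not vanish on the curve, so it has finitely many common zeros on the Segre variety.

Choose coordinates so that $u_1v_1$ vanishes at none of these zeros, and rescale so that $u_1(y)=v_1(y)=1$. Then $H^+=H+\mathbb Cu_1v_1$ has dimension $k+J-2$ and no common zero.

Regard a basis of $H^+$ as a $k\times(k+J-2)$ matrix of linear forms in $\mathbf v$. It has rank $k$ at every $\mathbf v\ne\mathbf 0$, so its maximal minors generate an ideal of the largest possible depth, $J-1$. Its Buchsbaum–Rim complex is therefore exact [18, Thm. A2.10]. In particular, its columns have no syzygy with coefficients of degree less than $k$.

Let $\mathcal U$ and $\mathcal V$ be the linear forms in $\mathbf u$ and $\mathbf v$. We have shown that $H^+\otimes\mathcal V^{k-1}\to\mathcal U\mathcal V^k$ is injective. Both sides have dimension $k\binom{k+J-2}{k}$, so

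$$(H+\mathbb Cu_1v_1)\,\mathcal V^{k-1}=\mathcal U\mathcal V^k.\tag{12}$$

This is the classical nondegeneracy criterion for tensors of boundary format [19, Ch. 14].

*3) Interleaving copies of the small curve:* Label $pk$ entries of $\mathbf a$ as $a_{\alpha,i}$, with $0\le\alpha<p$ and $1\le i\le k$. Define polynomials of degree less than $d$ by

$$a_{\alpha,i}(t)\equiv t^\alpha u_i(t^p),\qquad b_j(t)\equiv v_j(t^p)\ \ (j<J),\qquad b_J(t)\equiv t\pmod{t^d},\tag{13}$$

and set the remaining entries of $\mathbf a(t)$ to zero. Now add $t^{di}$ to the $i$th of the $I$ entries of $\mathbf a(t)$, and $t^{dIj}$ to the $j$th entry of $\mathbf b(t)$. The entries of $\boldsymbol\gamma(t)=\mathbf a(t)\otimes\mathbf b(t)$ then have distinct degrees. So $\boldsymbol\gamma$ spans $V$, and (13) still holds.

Let $\mathcal A_\alpha=\operatorname{span}\{a_{\alpha,i}\}_i$, $\mathcal A'=\sum_\alpha\mathcal A_\alpha$ and $\mathcal B'=\operatorname{span}\{b_j\}_{j<J}$. Let $\mathrm{ev}:\mathcal A\mathcal B\to\mathbb C[t]/(t^d)$ be substitution. It maps $\mathcal A_\alpha\mathcal B'$ onto the span of the powers of $t$ with exponent congruent to $\alpha$ modulo $p$, and the kernel of this restriction is a copy of $H$. Thus $\mathrm{ev}$ is already surjective on $\mathcal A'\mathcal B'$, and

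$$F_d^\perp=\ker(\mathrm{ev}).$$

Take $\ell=a_{0,1}b_1$, and compute modulo the ideal generated by $\ker(\mathrm{ev})$ and $\ell$. We must show that $\mathcal A^k\mathcal B^k=0$. Surjectivity gives $\mathcal A\mathcal B=\mathcal A'\mathcal B'$, so it suffices to show that $(\mathcal A')^2(\mathcal B')^k=0$. By (12),

$$\mathcal A_\alpha(\mathcal B')^k\subseteq a_{\alpha,1}b_1(\mathcal B')^{k-1},\qquad\text{and in particular}\quad\mathcal A_0(\mathcal B')^k=0.\tag{14}$$

It remains to prove that

$$a_{\alpha,1}b_1\,a_{\beta,i}\,w=0\qquad\text{for all }\alpha,\beta,i\text{ and all }w\in(\mathcal B')^{k-1}.\tag{15}$$

We use induction on $\alpha$. For $\alpha=0$ the product is a multiple of $\ell$. For $\alpha>0$, (13) gives $a_{\alpha,1}b_1=a_{\alpha-1,1}b_J$, so the product equals $a_{\alpha-1,1}(a_{\beta,i}b_J)w$. There are two cases.

- If $\beta<p-1$, then $a_{\beta,i}b_J=a_{\beta+1,i}b_1$, and the induction hypothesis applies.
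- If $\beta=p-1$, then $\mathrm{ev}(a_{\beta,i}b_J)=t^pu_i(t^p)$ involves only powers of $t^p$. Hence $a_{\beta,i}b_J\in\mathcal A_0\mathcal B'$, and the product vanishes by (14).

This proves (10) for $F_d$, and therefore for every $F_\mu$ with $\mu\le d$. By Lemma 1, (10) holds generically for $L_T$ whenever $IJ-c(T)\le d$. Finally,

$$d\le I(J-2)-\tfrac Ik(J-3)\le(I-1)(J-2)+1\le(I-1)(J-1),$$

so Theorem 2(i) identifies the output of the algorithm.

*Theorem 4:* Under the assumptions of Theorem 3, let $2\le k\le I$ and suppose that

$$IJ-c(T)\le\lfloor I/k\rfloor\bigl((k-1)(J-2)+1\bigr).\tag{16}$$

Then the algorithm, applied to $L_T$ with a generic $\ell$, returns exactly the rank-one components shared by all views in $T$, up to scale. It uses $(IJ)^{O(k)}$ exact arithmetic operations and EVDs.

For $k=2$, the bound in (16) is at least $\frac12(I-1)(J-1)$. The quadratic equations of [1] therefore reach half of the identifiability limit for every sharing pattern. For $k=\lceil2/\varepsilon\rceil$ with $0<\varepsilon<1$, and $I,J$ large in terms of $\varepsilon$, the bound is at least $(1-\varepsilon)IJ$. We do not claim that (16) is optimal for a given $k$.

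The pattern need not be known. One can run the algorithm on every $L_T$ whose dimension is within the bound (16), and then find the views containing each recovered component from (3). This multiplies the cost by at most $N2^N$.

## IV. Conclusion

For noiseless factorizations with generic complex components, full column rank mixing and $I,J\ge3$, we determined exactly which rank-one components are unique under an arbitrary sharing pattern. The underlying extension of the trisecant lemma holds for every irreducible nondegenerate variety, so it also applies to symmetric, Vandermonde and higher-order rank-one components. Degenerating all patterns to one osculating space gave an algorithm of polynomial cost for intersections of dimension up to $(1-\varepsilon)IJ$. Stability under noise, and polynomial-cost recovery all the way to the threshold (9), are not addressed here.
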